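# A Short Proof that MAP Estimation and Sampling Are as Hard as Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tosh and Dasgupta (2019) reduced maximum-likelihood (ML) estimation to maximum-a-posteriori (MAP) estimation and to approximate posterior sampling, for a wide class of models. We derive both reductions, under the original hypotheses, from one inequality read in two norms. The argument needs only a one-sided comparison of likelihoods, which leads to short proofs of their hardness results for topic models and Gaussian mixtures. For topic models it also removes a promise on the input and an exponential dependence on document length.

**Keywords:** Hardness, reductions, posterior sampling, smoothing

## 1. Introduction

Can a prior make a hard estimation problem easy? Tosh and Dasgupta (2019), henceforth TD, showed that under mild conditions it cannot. An algorithm that maximizes the posterior, or samples from it, will nearly maximize the likelihood when given enough copies of the data. They concluded that both Bayesian tasks are NP-hard for topic models and for mixtures of two Gaussians.

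TD analyze the two tasks separately, and most of their lengthy appendix is spent bringing the two examples within the scope of the general theorems. We keep their reduction and simplify its analysis. The two tasks are treated together, and much of the work on the examples becomes unnecessary.

### 1.1. Numerical precision

A sampler writes finitely many bits, so its output is only close to a posterior draw. Even a tiny error can ruin the log-likelihood, for instance when a small probability is rounded to zero. TD therefore find a region on which the log-likelihood is Lipschitz, and prove that all near-optimal solutions of their hard instances lie in it.

The reduction is, however, free to *repair* the sample. Suppose that two distributions $p,p'$ on $V$ outcomes differ by at most $r$ in each coordinate. Adding $r$ to every coordinate of $p$ and renormalizing gives
$$\frac{p_i+r}{1+Vr}\ \ge\ \frac{p_i'}{1+Vr},$$
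however small $p'_i$ may be. A lower bound of this kind is all that a maximization problem requires.

### 1.2. Overview of results

Section 3 proves the main theorem, which consists of the two general reductions (TD Theorems 3 and 6). Sections 4 and 5 prove the hardness results for topic models (TD Theorems 4 and 7) and Gaussian mixtures (TD Theorem 9). Appendix C covers their alternative notion of approximate sampling (TD Theorem 15).

The proof of the main theorem uses no outside result beyond Markov's inequality. The applications are proved from the NP-hardness of minimum bisection and of 2-means. No lemma of TD, and no hardness result for ML estimation, is assumed.

### 1.3. Methodology

There are two simplifications.

First, the prior conditions for MAP estimation and for sampling express the same requirement. The restriction of the prior density to near-optimal parameters must retain an $e^{-\mathrm{poly}}$ fraction of its norm. For MAP estimation the norm is the supremum, and for sampling it is the integral. One line then proves concentration in both cases.

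Second, in each application a single one-sided inequality does two jobs. It repairs the sampler's error, and it exhibits a set of near-optimal parameters with enough prior weight.

The original proofs of the general reductions are already fairly short, so the second step saves more than the first. The table shows what is replaced.

| Step | In TD | Here |
|---|---|---|
| Concentration after duplication | Lemma 3 for MAP, Lemma 5 for sampling | Inequality (1) |
| Perturbing a topic matrix | Lemma 4, via Lemmas 17–21 | Inequality (3) |
| Prior weight of good topic matrices | Lemma 23 and the construction in Theorem 12 | Inequality (3) again, and a volume estimate |
| Perturbation and prior weight for mixtures | Lemmas 6 and 7, via Lemmas 28, 30 and 31 | Inequality (5), and a volume estimate |
| ML hardness for topic models | Lemmas 11–14 and Corollary 11 | The three nonnegative terms of (6) |

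### 1.4. Related work

The closest work is TD, and we know of no later proof of their theorems. The problem definitions, the reduction by duplication, and the use of Markov's inequality on a Wasserstein coupling are theirs. In statistics, computing ML estimates from the posterior of replicated data is called data cloning (Lele et al., 2007).

The integral case of inequality (1) is the standard utility bound for the exponential mechanism (McSherry and Talwar, 2007). That low-temperature sampling implies optimization is folklore, and Talwar (2019) quantifies it for Lipschitz or smooth objectives on a ball. In the other direction, Kumar et al. (2026) give an efficient posterior sampler for Gaussian mixtures with known variance when the data come from the model.

Our repair maps are also familiar. One is additive smoothing, and the monotonicity behind it is used in TD Lemma 2 to bound bit lengths. The other inflates the variance of a Gaussian so that it dominates its neighbors, as in bracketing arguments (Genovese and Wasserman, 2000). Our contribution is to use these maps in place of Lipschitz estimates.

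The hard topic instances are a variant of those of Arora et al. (2012), with a different analysis. The hard mixture instances, and the comparison of their likelihood with the 2-means cost, follow Tosh and Dasgupta (2018).

## 2. Preliminaries and definitions

Let $p(\cdot\mid\theta)$, $\theta\in\Theta$, be a family of densities, and let $\nu_0$ be a prior with density $q_0$. For data $X=(x_1,\dots,x_n)$, define the log-likelihood and the *gap* by
$$\ell(\theta)=\sum_{i=1}^n\log p(x_i\mid\theta),\qquad g(\theta)=\sup\ell-\ell(\theta)\in[0,\infty].$$
We assume that $\sup \ell$ is finite, and write $\theta_{ml}$ for a maximizer. The posterior measure and density are $\nu_X$ and $q_X$. If $X^k$ consists of $k$ copies of $X$, then
$$q_{X^k}\ \propto\ q_0\,e^{-kg}.$$

A *distance* $d$ on $\Theta$ is a nonnegative symmetric function vanishing on the diagonal. We do not require the triangle inequality. Put $B_d(\theta,r)=\{\theta':d(\theta,\theta')<r\}$. For fixed $t>0$, the Wasserstein distance $\mathcal W_t(\nu,\nu')$ is the infimum of $(\mathbb E\,d(\theta,\theta')^t)^{1/t}$ over couplings of $\theta\sim\nu$ and $\theta'\sim\nu'$.

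### 2.1. The three problems

Each problem takes data $X$ and a positive integer $b$ written in unary.

> **MLE.** Return $\theta$ with $g(\theta)\le 1/b$.
>
> **MAP.** Return $\theta$ with $q_X(\theta)\ge e^{-1/b}\sup q_X$.
>
> **SAMPLING.** Return a draw from some $\nu$ with $\mathcal W_t(\nu,\nu_X)\le 1/b$.

A reduction *under a promise* need only succeed on inputs satisfying the promise. As in TD, the bounds appearing in the hypotheses are available to the reduction.

### 2.2. Topic modeling

Here $\Theta$ is the set of $V\times K$ matrices $\Psi$ whose columns are distributions on $V\ge2$ words. Each document draws topic weights $w$ from a symmetric Dirichlet$(\alpha)$ distribution, and then draws its words independently from $\Psi w$. Thus a document $x=(i_1,\dots,i_m)$ has likelihood
$$p(x\mid\Psi)=\mathbb E_w\prod_{j=1}^m(\Psi w)_{i_j}.$$
Under the prior, the columns of $\Psi$ are independent and symmetric Dirichlet$(\beta)$. The distance is $d(\Psi,\Psi')=\max_{i,j}|\Psi_{ij}-\Psi'_{ij}|$.

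The following is due to Arora et al. (2012) for $\alpha=1$ and was extended by TD. Appendix A gives a short proof.

**Lemma 1.** *For every fixed $\alpha>0$, MLE for topic models is NP-hard, even with two topics and two words per document.*

## 3. MAP estimation and sampling are as hard as ML estimation

### 3.1. One inequality in two norms

For $f\ge0$ on $\Theta$, let $\|f\|_\infty=\sup f$ (the pointwise supremum) and $\|f\|_1=\int f$. Write $\|\cdot\|_\bullet$ for either norm. Given $\epsilon,M,r>0$, the *weight condition* is
$$\|q_0\,\mathbf 1_{\{g\le\epsilon\}}\|_\bullet\ \ge\ e^{-M}\|q_0\|_\bullet,\qquad\text{with }\|q_0\|_\bullet<\infty. \tag{W}$$
The *repair condition* on a map $R:\Theta\to\Theta$ is
$$g(R\theta)\le g(\theta')+\epsilon\qquad\text{whenever } g(\theta')\le2\epsilon\text{ and }d(\theta,\theta')<r. \tag{R}$$

**Lemma 2.** *Let $0<\delta\le1/3$ and $k=\lceil (M+\log(1/\delta))/\epsilon\rceil$.*

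*(a) If (W) holds for $\|\cdot\|_\infty$, then every solution $\theta$ of MAP on $X^k$ has $g(\theta)\le2\epsilon$.*

*(b) Suppose that (W) holds for $\|\cdot\|_1$ and that (R) holds. If $\theta\sim\nu$ and $\mathcal W_t(\nu,\nu_{X^k})<r\delta^{1/t}$, then $g(R\theta)\le3\epsilon$ with probability at least $1-2\delta$.*

**Proof.** Put $f=q_0e^{-kg}$. Both norms are monotone and homogeneous, so
$$\|f\,\mathbf 1_{\{g>2\epsilon\}}\|_\bullet\le e^{-2k\epsilon}\|q_0\|_\bullet\le e^{M-2k\epsilon}\|q_0\mathbf 1_{\{g\le\epsilon\}}\|_\bullet\le e^{M-k\epsilon}\|f\|_\bullet\le\delta\|f\|_\bullet. \tag{1}$$

(a) A MAP solution has $f(\theta)\ge e^{-1}\|f\|_\infty>\delta\|f\|_\infty$, so by (1) it lies outside $\{g>2\epsilon\}$.

(b) Couple $\theta$ with $\theta'\sim\nu_{X^k}$ so that $\mathbb E\,d(\theta,\theta')^t\le\delta r^t$. Then $\Pr(g(\theta')>2\epsilon)\le\delta$ by (1), and $\Pr(d(\theta,\theta')\ge r)\le\delta$ by Markov's inequality. Outside these two events, (R) applies. ∎

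Each part gives a reduction with one oracle call. It runs in polynomial time if $M$, $1/\epsilon$ and $1/r$ are polynomially bounded and $R$ is efficiently computable. We take $\delta=1/8$ below, although any smaller inverse polynomial works equally well.

### 3.2. The reduction

Following TD, for $\lambda\ge1$ and $S\subset\Theta$ we call $d$ *$(\lambda,S)$-admissible* if all $\theta,\theta'\in S$ with $d(\theta,\theta')<1/\lambda$ satisfy
$$\sup_x|\log p(x\mid\theta)-\log p(x\mid\theta')|\le\lambda\, d(\theta,\theta').$$

**Theorem 1 (TD Theorems 3 and 6).** *Let $\lambda\ge1$ be any function of the size of the instance.*

*(a) Suppose that $d$ is $(\lambda,S)$-admissible and $q_0\le2^{\mathrm{poly}(\lambda)}$. Suppose also that, for all $\theta\in S$ and $r>0$, some point of $B_d(\theta,r)\cap S$ has $q_0\ge2^{-\mathrm{poly}(\lambda,1/r)}$. Then MLE reduces to MAP under the promise $\theta_{ml}\in S$.*

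*(b) Suppose that $S\subset S'$, that $d$ is $(\lambda,S')$-admissible, and that $B_d(\theta,1/\lambda)\subset S'$ for all $\theta\in S$. Then MLE has a randomized reduction to SAMPLING under the promise that $\{g<1/\lambda\}\subset S$ and $\nu_0(B_d(\theta_{ml},r))\ge2^{-\mathrm{poly}(\lambda,1/r)}$ for all $r>0$.*

*Both reductions take time polynomial in $\lambda$ and the input length.*

**Proof.** Take $\epsilon=1/(3b\lambda)$ and $r=\epsilon/(n\lambda)$. On the set where $d$ is admissible,
$$d(\theta,\theta')<r\quad\Longrightarrow\quad g(\theta)\le g(\theta')+\epsilon. \tag{2}$$

(a) By (2), $B_d(\theta_{ml},r)\cap S\subset\{g\le\epsilon\}$. The two bounds on $q_0$ therefore give (W) for $\|\cdot\|_\infty$.

(b) If $g(\theta')\le2\epsilon<1/\lambda$, then $\theta'\in S$ and $B_d(\theta',r)\subset S'$. So (2) gives (R) with $R$ the identity. In particular $B_d(\theta_{ml},r)\subset\{g\le\epsilon\}$, and the promise gives (W) for $\|\cdot\|_1$.

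In both cases $M=\mathrm{poly}(\lambda,1/r)$, and Lemma 2 produces a parameter with gap at most $3\epsilon\le1/b$. ∎

## 4. Application: Topic models

With a nontrivial repair map, Lemma 2 applies to every corpus, and admissibility is never needed.

**Theorem 2.** *Fix $\alpha,\beta>0$. For topic models, MLE has a randomized reduction to SAMPLING, and it reduces to MAP if $\beta\ge1$. On a corpus with $L$ words in total, both reductions take time $\mathrm{poly}(V,K,L,b)$.*

*Consequently, MAP is NP-hard for $\beta\ge1$, and for every $\beta>0$ SAMPLING has no polynomial-time algorithm unless $NP=RP$.*

**Proof.** Let $\epsilon=1/(3b)$ and $r=\epsilon/(LV)$, and define
$$(R\Psi)_{ij}=\frac{\Psi_{ij}+r}{1+Vr}.$$
If $d(\Psi,\Psi')\le r$, then $R\Psi\ge\Psi'/(1+Vr)$ entrywise. The likelihood of the corpus is a homogeneous polynomial of degree $L$ in $\Psi$ with nonnegative coefficients. Hence
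$$g(R\Psi)\ \le\ g(\Psi')+L\log(1+Vr)\ \le\ g(\Psi')+\epsilon, \tag{3}$$
which proves (R).

A maximizer $\Psi_{ml}$ exists by compactness. By (3), we have $g\le\epsilon$ on
$$A=\{R((1-r)\Psi_{ml}+rU):U\in\Theta\}.$$
Put $s=r/(1+Vr)$. The set $A$ is a translate of $s\Theta$, so it has measure at least $s^{VK}$ under the uniform distribution on $\Theta$. Relative to that distribution, the prior density is
$$q_0(\Psi)=C\prod_{i,j}\Psi_{ij}^{\beta-1},\qquad C=\left(\frac{\Gamma(V\beta)}{\Gamma(V)\Gamma(\beta)^V}\right)^K,$$
and $|\log C|=O(VK\log V)$ by Stirling's formula.

Matrices in $A$ have all entries in $[s,1]$, so $q_0\ge Cs^{\beta VK}$ on $A$. This gives (W) for $\|\cdot\|_1$ with $M=O(VK\log(V/s))$. If $\beta\ge1$, then $q_0\le C$ everywhere, so (W) also holds for $\|\cdot\|_\infty$. Lemma 2 now gives both reductions.

Hardness follows from Lemma 1. Its proof recovers a bisection, whose cut size can be checked exactly, so the randomized algorithm has one-sided error. ∎

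For comparison, the reduction to MAP in TD Theorem 12 requires a smoothness promise on $\Psi_{ml}$, and its time bound is exponential in the document length.

## 5. Application: Mixtures of Gaussians

Let $\theta=(w,\mu,v)$ describe the mixture $w_1\mathcal N(\mu_1,vI)+w_2\mathcal N(\mu_2,vI)$ on $\mathbb R^D$. The prior draws $w$ from a symmetric Dirichlet$(\gamma)$ distribution and $v$ from an inverse gamma distribution $\mathrm{IG}(\alpha,\beta)$. It then draws each $\mu_j$ independently from $\mathcal N(\mu_0,(v/n_0)I)$.

The numbers $\alpha,\beta,\gamma,n_0>0$ are fixed. TD treat $\mu_0$ as fixed too; we allow $\|\mu_0\|\le\mathrm{poly}(D)$. In the coordinates $(w_1,\mu_1,\mu_2,v)$,
$$\log q_0=c_D+(\gamma-1)\log(w_1w_2)-(\alpha+1+D)\log v-\frac{\beta}{v}-\frac{n_0}{2v}\sum_{j=1}^2\|\mu_j-\mu_0\|^2, \tag{4}$$
where $|c_D|=O(D)$. We use TD's distance
$$d(\theta,\theta')=\max_j\max\{\|\mu_j-\mu_j'\|^2,\ |\log w_j-\log w_j'|,\ |v-v'|\}.$$

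The 2-means problem asks for a partition of $n$ points into two parts that minimizes the sum of squared distances from each point to the centroid of its part. It is NP-hard for points in $\{-1,0,1\}^{D_0}$, with $D_0$ part of the input (Aloise et al., 2009). We may assume that at least three points are distinct, since the problem is otherwise trivial. The next lemma is proved in Appendix B.

**Lemma 3.** *Obtain $X$ by padding such an instance with zeros to dimension $D=7n^5D_0$.*

*(a) If $g(w,\mu,v)\le1$, then $1/(4nD)\le v\le1$, and assigning each point to a nearest $\mu_j$ gives an optimal 2-means partition.*

*(b) The likelihood has a maximizer whose means lie in $[-1,1]^D$.*

**Theorem 3.** *For mixtures of two Gaussians, MAP is NP-hard if $\gamma\ge1$. SAMPLING is NP-hard under randomized reductions for every $\gamma>0$.*

**Proof.** Take $X$ from Lemma 3, and set $\epsilon=1/3$ and $s=1/(27n^2D^2)$. Say that $\theta$ *covers* $\theta'$ if, for $j=1,2$,
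$$w_j\ge(1-s)w'_j,\qquad \|\mu_j-\mu'_j\|\le s,\qquad s\le v-v'\le3s.$$
In that case the Cauchy–Schwarz inequality gives, for every $x$,
$$\frac{\|x-\mu_j\|^2}{v}\le\frac{(\|x-\mu_j'\|+s)^2}{v'+s}\le\frac{\|x-\mu'_j\|^2}{v'}+s.$$
Therefore $p(x\mid\theta)\ge(1-s)\,e^{-s/2}(1+3s/v')^{-D/2}\,p(x\mid\theta')$. If also $g(\theta')\le1$, then $v'\ge1/(4nD)$, and so
$$g(\theta)\ \le\ g(\theta')+ns\left(\tfrac52+6nD^2\right)\ \le\ g(\theta')+\epsilon. \tag{5}$$

Let $r=s^2$, and let $R$ add $2s$ to the variance. If $d(\theta,\theta')<r$, then $R\theta$ covers $\theta'$. So (5) proves (R).

For (W), let $(w^*,\mu^*,v^*)$ be the maximizer from Lemma 3(b), and let $A$ be the box
$$w_1-(1-s)w_1^*\in[s/3,2s/3],\qquad \mu_j-\mu_j^*\in[0,s/D]^D,\qquad v-v^*\in[s,3s].$$
Every point of $A$ covers the maximizer, so $g\le\epsilon$ on $A$ by (5). The volume of $A$ is $\frac23s^2(s/D)^{2D}$. On $A$ we have $w_j\ge s/3$, $s\le v\le2$ and $\|\mu_j\|\le2\sqrt D$, so (4) is at least $-\mathrm{poly}(D)$. This proves (W) for $\|\cdot\|_1$ with $M=\mathrm{poly}(D)$.

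If $\gamma\ge1$, put $a=\alpha+1+D$. Then (4) is everywhere at most
$$c_D-a\log v-\beta/v\ \le\ c_D+a\log(a/\beta),$$
so (W) also holds for $\|\cdot\|_\infty$ with $M=\mathrm{poly}(D)$.

In either case Lemma 2 produces a parameter with gap at most 1. By Lemma 3(a), its means solve the 2-means instance. ∎

## Appendix A. Proofs from Section 2

**Proof of Lemma 1.** Minimum bisection takes a simple graph with an even number $V$ of vertices and edge set $E$. It asks for $\sigma\in\{\pm1\}^V$ with $\sum_i\sigma_i=0$ that minimizes the number $\mathrm{cut}(\sigma)$ of edges joining opposite signs. This problem is NP-hard (Garey et al., 1976). Let $c^*$ be the optimum. Implied constants below depend only on $\alpha$. Graphs of bounded size can be solved directly, so we take $V$ large.

*The corpus.* Put $N=V^4$. Include two copies of the document $(i,j)$ for each edge $\{i,j\}$, and $N-\deg i$ copies of $(i,i)$ for each vertex $i$. Every word then occurs exactly $2N$ times.

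*The likelihood.* Write row $i$ of $\Psi$ as $(a_i(1+z_i),\,a_i(1-z_i))$, with $a_i\ge0$ and $|z_i|\le1$. The column constraints become
$$\sum_ia_i=1,\qquad\sum_ia_iz_i=0.$$
Write the topic weights as $(\frac{1+\tau}2,\frac{1-\tau}2)$, so that $\mathbb E\tau=0$ and $\rho:=\mathbb E\tau^2=1/(2\alpha+1)\in(0,1)$. Given $\tau$, word $i$ has probability $a_i(1+\tau z_i)$. So the document $(i,j)$ has probability $a_ia_j(1+\rho z_iz_j)$.

Define $\varphi(y)=\log\frac{1+\rho}{1+\rho y}$ on $[-1,1]$. This function is Lipschitz, vanishes at $1$, and has derivative at most $-\rho/2$. In particular $\varphi(y)\ge\rho(1-y)/2$. Up to a term independent of $\Psi$, the negative log-likelihood is
$$F=2N\sum_i\log\frac1{Va_i}\ +\ \sum_i(N-\deg i)\,\varphi(z_i^2)\ +\ 2\sum_{\{i,j\}\in E}\varphi(z_iz_j). \tag{6}$$
Taking $a$ uniform and $z$ an optimal bisection gives $F=\kappa c^*$, where $\kappa=2\varphi(-1)>0$. Hence any solution of MLE with $b=\lceil2/\kappa\rceil$ has
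$$F\le\kappa(c^*+\tfrac12)=O(V^2).$$

*Rounding.* For such a solution, let $\sigma_i\in\{\pm1\}$ be the sign of $z_i$, chosen arbitrarily if $z_i=0$. We bound the three terms of (6) from below.

- The first equals $2NV\,\mathrm{KL}(u\|a)$, where $u$ is uniform. By Pinsker's inequality $\mathrm{KL}(u\|a)\ge\frac12(\sum_i|u_i-a_i|)^2$, it is at least $V^3(\sum_i|1-Va_i|)^2$.
- The second is at least $\frac14\rho V^4\sum_i|\sigma_i-z_i|$, because $N-\deg i\ge N/2$ and $1-z_i^2\ge|\sigma_i-z_i|$.
- The third is nonnegative.

It follows that
$$\sum_i|1-Va_i|=O(V^{-1/2}),\qquad\sum_i|\sigma_i-z_i|=O(V^{-2}).$$
The integer
$$\sum_i\sigma_i=\sum_i(\sigma_i-z_i)+\sum_i(1-Va_i)z_i$$
is therefore zero for large $V$, so $\sigma$ is a bisection.

Finally, replacing $z$ by $\sigma$ turns the third term of (6) into $\kappa\,\mathrm{cut}(\sigma)$. Since $\varphi$ is Lipschitz and all degrees are below $V$, this changes that term by $O(V)\sum_i|\sigma_i-z_i|=O(1/V)$. Thus
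$$\kappa\,\mathrm{cut}(\sigma)\le F+O(1/V)<\kappa(c^*+1),$$
and $\sigma$ is optimal. ∎

## Appendix B. Proofs from Section 5

**Proof of Lemma 3.** Let $\Phi(\mu)=\sum_i\min_j\|x_i-\mu_j\|^2$. Its minimum $\Phi^*$ is the optimal 2-means cost, and padding changes the cost of no partition.

Some two distinct points must share a part, so $\Phi^*\ge1/2$. Placing both means at the origin shows that $\Phi^*\le nD_0$. A nonempty part $P$ costs $\sum_{i\in P}\|x_i\|^2-\|\sum_{i\in P}x_i\|^2/|P|$. So the cost of a partition is rational with denominator at most $n^2$, and distinct costs differ by at least $n^{-4}$.

(a) A mixture density is at most its largest component density, so
$$\ell(w,\mu,v)\le-\frac{nD}2\log(2\pi v)-\frac{\Phi(\mu)}{2v}.$$
Since $\Phi\ge1/2$, this shows that $\sup\ell$ is finite. Taking equal weights, optimal 2-means centers and variance $\Phi^*/(nD)$ gives
$$\sup\ell\ge-n\log2-\frac{nD}2\log\frac{2\pi\Phi^*}{nD}-\frac{nD}2.$$
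Suppose $g(w,\mu,v)\le1$, and put $y=\Phi(\mu)/(nDv)$. Subtracting the two bounds yields
$$\log\frac{\Phi(\mu)}{\Phi^*}+(y-1-\log y)\ \le\ \frac{2(1+n\log2)}{nD}\ \le\ \frac3D. \tag{7}$$
Both terms on the left are nonnegative, so each is at most $3/D$.

The first bound gives
$$\Phi(\mu)-\Phi^*\le(e^{3/D}-1)\Phi^*\le 6nD_0/D<n^{-4}.$$
The nearest-mean partition costs at most $\Phi(\mu)$, so it is optimal.

The second bound gives $1/2\le y\le2$, because $3/D<\log2-\frac12$. Since $v=\Phi(\mu)/(nDy)$ and $1/2\le\Phi(\mu)\le2nD_0$, we obtain $1/(4nD)\le v\le4D_0/D\le1$.

(b) Projecting the means onto $[-1,1]^D$ does not increase their distance to any data point, so it cannot decrease $\ell$. By (a), we may therefore take the supremum of $\ell$ over parameters with means in this cube and $v\in[1/(4nD),1]$. That set is compact, and $\ell$ is continuous on it. ∎

## Appendix C. Discretized total variation distance

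TD also define approximate sampling in a second way. Let $d$ be a separable pseudometric and $c\ge1$ a constant. On data $Z$ with accuracy parameter $b'$, the output law $\nu$ must satisfy $|\nu(B)-\nu_Z(B)|\le1/b'$ for all $B$ in some family $\mathcal B$ of measurable sets. The family is closed under countable unions, and for each $\theta'$ it contains a set $B_{\theta'}$ with
$$B_d(\theta',1/b')\subset B_{\theta'}\subset B_d(\theta',c/b').$$

**Theorem 4 (TD Theorem 15).** *Theorem 1(b) also holds for this notion of sampling.*

**Proof.** Only the coupling step in Lemma 2(b) changes. Take $Z=X^k$ and $b'\ge\max(c/r,1/\delta)$. Let $B\in\mathcal B$ be the union of the sets $B_{\theta'}$ over a countable dense subset of $G=\{g\le2\epsilon\}$.

Then $G\subset B$, so (1) gives $\nu(B)\ge\nu_Z(G)-\delta\ge1-2\delta$. Every $\theta\in B$ is at distance less than $r$ from a point of $G$, so (R) gives $g(R\theta)\le3\epsilon$. ∎
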